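# File Size Limits of Decentralized Coded Caching Beyond Clique Cover Delivery

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random placement of Maddah-Ali and Niesen is order optimal when files have infinitely many packets. With few packets it performs poorly under clique cover delivery, and Jin *et al.* replaced it by a random choice from a designed cache content base. We ask how much of the file size requirement remains under more general delivery. Consider $L$ users, $F$ packets per file, uncoded placement and a fixed normalized cache size. First, suppose that users cache independently, all packets are equally likely to be cached, and no two are positively correlated. Then every vector linear delivery in characteristic zero has load gain $O(\sqrt{L\ln(LF)})$, so order optimality requires $F$ exponential in $L$. Second, if all packets are cached independently, any delivery whose encoder is specified by $s$ bits per requested packet has load gain $O(1+s)$, whether or not it is linear. Third, the first result fails in characteristic two. For $L$ files and an average cache constraint, we construct a pairwise independent placement with $\ln F=O(L^\varepsilon)$ and bounded load under binary delivery. Finally, if the placement treats all files alike, bounded load requires $F=\Omega(L\log^*L)$ under every delivery. Whether fully independent placement needs exponential file size under unrestricted delivery remains open.

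**Index Terms.** Coded caching, decentralized placement, finite file size, linear index coding, converse bounds.

## I. Introduction

Coded caching uses the contents of user caches as side information, so that one transmission can serve many different requests. Maddah-Ali and Niesen showed that with $N$ files and caches of $M$ files, the load of a shared link can be kept below $N/M-1$ for any number $L$ of users. This holds with a coordinated placement [1], and also when each user caches random packets on its own [2]. As the number $F$ of packets per file tends to infinity, the latter scheme is optimal among uncoded decentralized schemes when $N\ge L$ [3].

For finite $F$ the situation is different. Shanmugam *et al.* [4] showed that the delivery of [2] has load gain at most 2 unless $F$ is exponential in $LM/N$. They also showed that, under random placement, any clique cover delivery needs roughly $(g/L)(N/M)^{g-1}$ packets for a gain of $4g/3$. Jin, Cui, Liu and Caire [5] attributed the loss to the placement. In their decentralized scheme each user draws a whole cache content from a designed base, and the load is lower at equal file size when $L$ is large. A general conversion of centralized schemes into decentralized ones appears in [6].

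For designed placements, Shangguan, Zhang and Ge [7] obtained bounded load with subexponential $F$. Using the $(6,3)$ theorem of Ruzsa and Szemerédi [8], they also proved that placement delivery arrays cannot have bounded load with $F=O(L)$.

The converses in [4] and [7] assume that each transmission is an XOR from which every intended user decodes a packet at once. The comparisons in [5] concern particular deliveries of this kind. General index codes can be far more efficient, and their efficiency can depend strongly on the field [9]. These results therefore leave open whether the placement needed to be redesigned, or whether a better delivery would have been enough. For $F=1$, scalar linear delivery corresponds to the minrank of a random graph, which was determined by counting matrices [10]. That method does not extend to $F\gg L$, where a linear code has more free entries than the placement has random bits.

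We obtain the following results for uncoded placement.

- **Linear delivery.** Suppose that users cache independently, with equal packet probabilities and no positive correlation between packets. This includes the random placements of [2] and [4]. In characteristic zero, linear delivery of any block length is order optimal only if $F$ is exponential in $L$.
- **Arbitrary delivery with a short description.** Under fully independent placement, the load gain is at most proportional to one plus the number of bits per packet that specify the encoder. The alphabet and the decoders are unrestricted.
- **Dependence on the field.** Under an average cache constraint, we construct a pairwise independent placement whose load is bounded over $\mathbb F_2$. For $N=L$, its load is $\Omega(L^{(1-\varepsilon)/2})$ under every linear delivery in characteristic zero.
- **Cache content bases.** If the placement treats all files alike, bounded load requires $F=\Omega(L\log^*L)$, with no restriction on the delivery. This makes the converse of [7] information theoretic.

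We do not prove an exponential bound for unrestricted delivery. Our construction extends to $w$-wise independence for every fixed $w$, so such a bound cannot follow from bounded independence alone.

## II. Problem Setting

A server holds $N\ge L$ files and is connected to the users $\mathcal L=\{1,\dots,L\}$ by an error-free shared link. Each file consists of $F$ packets over a common alphabet, and we call $F$ the file size. Write $p=M/N\in(0,1)$ and $[n]=\{1,\dots,n\}$.

In the placement phase, user $l$ stores a set $Z_l\subseteq[N]\times[F]$ of packets. We require $\mathbb E|Z_l|\le MF$, so the converses also cover a strict cache constraint. A placement is *decentralized* if $Z_1,\dots,Z_L$ are independent and identically distributed.

**Definition 1 (Placement Classes).** A decentralized placement is

- *independent* if a user stores each packet independently with probability $p$;
- *fixed-size* if a user stores a uniformly random set of $pF$ packets of each file, independently across files, as in [2];
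- *nonpositively correlated* if a user stores each packet with probability $p$, and any two given packets with probability at most $p^2$.

A placement, decentralized or not, is *file-symmetric* if each user stores the same packet indices from every file, at most $pF$ of them.

The first two classes are contained in the third. So is the placement of [4] that stores one packet from each group of $N/M$, when $N/M$ is an integer. Both schemes of [5], and all placement delivery arrays, are file-symmetric.

In the delivery phase, the server learns $\mathbf Z=(Z_l)$ and the requests $\mathbf d=(d_l)$. It chooses an encoder and sends its output $Y$, of length $R(\mathbf Z,\mathbf d)F$ packets. All users are told $\mathbf Z$, $\mathbf d$ and the encoder at no cost. Each must recover its file from $Y$ and its cache, for all file contents. The load and the load gain are
$$R=\mathbb E\max_{\mathbf d}R(\mathbf Z,\mathbf d),\qquad g=\frac{L(1-p)}{R}.$$
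For fixed $p$, order optimality means that $R$ stays bounded as $L$ grows.

**Definition 2 (Linear Delivery).** A delivery is *linear over a field $\mathbb F$ with block length $b$* if each packet $W_a$ lies in $\mathbb F^b$ and $Y=\sum_aG_aW_a\in\mathbb F^m$ for some matrices $G_a$. Its load is $m/(bF)$. The field may be infinite.

Clique covers, fractional clique covers and partition multicast with MDS codes all have linear versions over $\mathbb Q$. Linear interference alignment over $\mathbb R$ or $\mathbb C$, with any symbol extension, is also a delivery in characteristic zero.

## III. Decentralized Coded Caching with Masked Cache Contents

The scheme of this section starts from the $q$-ary construction of [7, Sec. V], used as a cache content base in the sense of [5]. We let the cache content of a user vary with an auxiliary point $z$ through random polynomials of low degree. This removes the correlation between packets. The delivery uses the fact, familiar from circuit lower bounds [11], that multiplying by a low-degree polynomial over $\mathbb F_2$ enlarges a Reed–Muller space only slightly.

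### A. Parameters and Packet Labels

Fix $\varepsilon\in(0,1)$ and an integer $w\ge2$. Let $k=\lceil3/\varepsilon\rceil$, let $q=2^\kappa$ be the least power of two with $q\ge k/p$, and put $\mathcal Q=\mathbb F_2^\kappa$. Let $u$ be the least integer with $\binom uk\ge L^3$. An upper bound on the number of users may be used here in place of $L$.

Put $\rho=\lceil\log_2(Nq^u)\rceil$. Choose pairwise disjoint Hamming balls $\mathcal B_{n,y}\subset\mathbb F_2^{8\rho}$ of radius $\rho$, for $n\in[N]$ and $y\in\mathcal Q^u$. Appendix E shows that they exist. The packets of file $n$ are $W_n(y,z)$, with $y\in\mathcal Q^u$ and $z\in\mathcal B_{n,y}$.

### B. Placement Procedure

Independently of the others, user $l$ draws a uniform $k$-subset $I_l\subseteq[u]$. For each $i\in I_l$ it draws a map $c_{l,i}:\mathbb F_2^{8\rho}\to\mathcal Q$. All binary components of these maps are independent uniform polynomials of degree at most $w-1$. The user stores $W_n(y,z)$ if
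$$y_i=c_{l,i}(z)\quad\text{for some }i\in I_l.\tag{1}$$
This has probability $p_0=1-(1-1/q)^k\le p$. Each remaining packet is stored independently with probability $(p-p_0)/(1-p_0)$.

### C. Delivery Procedure

If two users have the same set $I_l$, the server sends the requested files uncoded. Suppose that the sets are distinct. For $\delta\in(\mathcal Q\setminus\{0\})^k$, let $\delta^j\in\mathcal Q^u$ carry the entries of $\delta$ on $I_j$, in order, and zeros elsewhere. The server sends
$$Y(x,\delta,f)=\sum_{j\in\mathcal L}\ \sum_{z\in\mathcal B_{d_j,x+\delta^j}}f(z)\,W_{d_j}(x+\delta^j,z)\tag{2}$$
for every $x\in\mathcal Q^u$, every $\delta$, and every $f$ in a basis of the polynomial functions on $\mathbb F_2^{8\rho}$ of degree at most $\rho+k\kappa(w-1)$.

We also use the *unmasked scheme*, which directly combines [5] and [7]. It has no label $z$ and no additional stored packets, each $c_{l,i}$ is a uniform constant, and $f=1$.

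## IV. Preliminaries

All converses use only the requests $d_l=l$, with the other files set to constants. Write $R(\mathbf Z)$ for the load of these requests. Let $\mathcal P=\mathcal L\times[F]$ be the set of requested packets. User $l$ is the *owner* of the packets in $\mathcal P_l=\{l\}\times[F]$. Let $\mathcal U_l=\mathcal P\setminus Z_l$, and call a packet *needed* if its owner has not stored it.

For a finite alphabet, take the packets independent and uniform, and measure entropy in packets. For $S,T\subseteq\mathcal P$ define
$$r(S)=H(Y\mid W_{\mathcal P\setminus S}),\qquad r(S\mid T)=r(S\cup T)-r(T).$$

**Lemma 1 (Rank Function of a Delivery).** *The function $r$ is nondecreasing and submodular, and $0\le r(S)\le\min\{|S|,R(\mathbf Z)F\}$. For all $B,S,T\subseteq\mathcal P$,*
$$r(B\mid T)\le r(B\mid S)+|S\setminus T|,\tag{3}$$
$$\sum_{a\in S}r\big(a\mid(S\setminus\{a\})\cup T\big)\le r(S\mid T),\tag{4}$$
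$$r(B\mid\mathcal U_l\setminus\mathcal P_l)=|B|\quad\text{if }B\subseteq\mathcal U_l\cap\mathcal P_l.\tag{5}$$

*Proof:* See Appendix A.

For $a\in\mathcal P$, let $\mathcal T_a$ consist of the owner of $a$ and the users who store $a$. Put $\xi_l(a)=\mathbf 1[l\in\mathcal T_a]-p$.

**Lemma 2 (Linear Gain Requires Overlap).** *Fix $\mathbf Z$ and a linear delivery over $\mathbb C$ of any block length. Let $\mathcal A$ be a nonempty set of needed packets, let $\gamma=|\mathcal A|/(R(\mathbf Z)F)$, and let $\Delta\ge0$.*

*(i) If $\sum_l\xi_l(a)\xi_l(a')\le\Delta$ for all distinct $a,a'\in\mathcal A$, then $\gamma\le(\Delta+\sqrt L)/(1-p)^2$.*

*(ii) If $|\mathcal T_a\cap\mathcal T_{a'}|\le\Delta$ for all distinct $a,a'\in\mathcal A$, then $\gamma\le\Delta+2$.*

*Proof:* See Appendix B.

Two packets in a clique of size $\gamma$ satisfy $|\mathcal T_a\cap\mathcal T_{a'}|\ge\gamma$. Lemma 2 shows that a comparable overlap must occur even when the code contains no cliques. Its proof rescales the code in the manner of Forster [12] and of Brascamp–Lieb theory [13]. Statement (ii) is closely related to rank bounds for block design matrices [14]. The second-moment step in (i) resembles an argument of König and Terhal [15].

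## V. Load Gain Analysis

### A. Linear Delivery

**Theorem 1 (Load Gain in Characteristic Zero).** *Let $L\ge4$. Consider a nonpositively correlated placement and a linear delivery over a field of characteristic zero, with any block length.*

*(i) The load gain satisfies*
$$g\le\frac{4\sqrt{L\ln(LF)}}{(1-p)^2}.$$
*Equivalently, a load $R$ requires*
$$F\ge\frac1L\exp\left(\frac{(1-p)^6L}{16R^2}\right).$$

*(ii) If $g\ge t+4$ for an integer $t\ge1$, then*
$$F\ge\frac1{(t+4)L}\left(\frac{t}{eLp^2}\right)^t.$$

*For given $L$, $F$ and $b$, both statements also hold over every field whose characteristic lies outside a finite set of primes depending on $L$, $F$ and $b$.*

*Proof:* See Appendix C.

For fixed $p$ and polynomial $F$, statement (i) gives a load of $\Omega(\sqrt{L/\ln L})$. The block length is not counted in $F$, so splitting packets further during delivery does not help.

The exponent in (i) has the right order for bounded load. Under independent placement, Hoeffding's bound on the $N2^L$ subfile lengths shows that the delivery of [2] has load at most $1/p-1+2^L\sqrt{\ln(N2^L)/F}$. Thus $\ln F=O(L)$ suffices when $N=L$.

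Statement (ii) is sharper for small caches. Suppose that $p\to0$ and $g\to\infty$, with $g\ge cLp$ for a constant $c>0$. Taking $t=\lfloor g\rfloor-4$ gives
$$\ln F\ge(1-o(1))\,g\ln(N/M).$$
The sequential scheme of [5] has $F\le(eN/M)^{g-1}$ when the size of its base divides $L$. In this regime, no scheme covered by Theorem 1 improves on that exponent.

### B. Arbitrary Delivery with a Short Description

Let $\Psi$ be the encoder chosen for the requests $d_l=l$. It is a function of $\mathbf Z$, and hence a random variable. Let $D_p>0$ be the binary relative entropy $D\big(\frac{1-p}2\,\big\|\,1-p\big)$, in nats.

**Theorem 2 (Load Gain and Encoder Description).** *Consider the independent placement and any delivery over any finite alphabet. If the entropy of $\Psi$ is at most $sLF$ nats, then*
$$g\le\frac4{1-p}\left(1+\frac s{D_p}\right).$$
*For the fixed-size placement, the same bound holds with $s+L\ln(F+1)/F$ in place of $s$.*

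*Proof:* See Appendix D.

For example, suppose that the encoder is a circuit of at most $\omega LF$ gates, with $\omega\ge1$, and that each gate applies one of $Q$ fixed operations to two packets. Counting circuits gives $s=O(\omega\ln(Q\omega LF))$. Clique covers are the case $\omega=1$. With independent placement, fixed $p$, and $F$ and $Q$ polynomial in $L$, bounded load therefore needs $\Omega(L/\ln L)$ operations per packet. The effort spent on finding the circuit and on decoding is not restricted.

### C. Comparison of Placements and Fields

**Theorem 3 (Load of the Masked Scheme).** *Fix $p$, $\varepsilon$ and $w$, and let $N\ge L$.*

*(i) The masked scheme is decentralized. A user stores each packet with probability $p$, and stores any $w$ packets independently. The delivery is linear over $\mathbb F_2$ with block length one, and*
$$R\le q^{3kw}+1,\qquad\ln F=O(L^\varepsilon+\ln N).$$

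*(ii) The unmasked scheme is decentralized and file-symmetric. It has $R\le q^k+1$ over every field, and $\ln F=O(L^\varepsilon)$.*

*Proof:* See Appendix E.

Take $N=L$. At the file sizes of Theorem 3, every scheme covered by Theorem 1 has load $\Omega(L^{(1-\varepsilon)/2})$. By statement (ii), a cache content base is therefore better than the placement of [2] by a polynomial factor, even when the latter uses its best linear delivery in characteristic zero. For this class of deliveries, the loss is caused by the placement, as suggested in [5].

The masked placement is itself nonpositively correlated. The same caches thus give bounded load over $\mathbb F_2$ and load $\Omega(L^{(1-\varepsilon)/2})$ over $\mathbb C$. In particular, the assumption on the field cannot be removed from Theorem 1.

## VI. Required File Size of Cache Content Bases

We now allow any file-symmetric placement and any delivery. Let $\log^*L$ be the number of times the binary logarithm must be applied to $L$ to reach a value at most one.

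**Theorem 4 (Linear File Size Is Insufficient).** *For every $p\in(0,1)$ and $R_0\ge1$ there is $c>0$ with the following property. If a file-symmetric placement has load at most $R_0$ under some delivery over some finite alphabet, then*
$$F\ge c\,L\log^*L.$$

*Proof:* See Appendix F.

Theorem 4 covers random, sequential and centralized assignment from any file-symmetric base. The proof in [7] builds a hypergraph whose vertices include the individual XORs, and a general delivery has no such hypergraph. We instead prove a removal statement directly for the function $r$. The argument uses a two-scale energy increment of the kind used for the regularity lemma in [16].

## VII. Conclusion

For fixed normalized cache size, independent random placement needs exponential file size to be order optimal under linear delivery in characteristic zero. Over any finite alphabet, its load gain is limited by the description length of the encoder. File-symmetric cache content bases avoid the exponential requirement, but no delivery gives them bounded load at linear file size.

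The remaining case is fully independent placement with an encoder of long description that is nonlinear, or linear in positive characteristic. Theorem 3 shows that binary codes can overcome every fixed degree of independence. We do not know whether they can overcome full independence.

## Appendix A: Proof of Lemma 1

By independence of the packets, $r(S)=H(Y,W_{\mathcal P\setminus S})-|\mathcal P\setminus S|$, which is submodular. Monotonicity follows from the definition. The upper bounds hold because $Y$ is a function of $W_{\mathcal P}$ of length $R(\mathbf Z)F$.

For (3), use
$$r(B\mid T)\le r(S\mid T)+r(B\mid S\cup T)\le|S\setminus T|+r(B\mid S).$$
For (4), expand $r(S\mid T)$ by the chain rule and enlarge each conditioning set.

Let $B_0=\mathcal U_l\cap\mathcal P_l$. User $l$ recovers $W_{B_0}$ from $Y$ and $W_{\mathcal P\setminus\mathcal U_l}$, so
$$r(\mathcal U_l)=H(Y,W_{B_0}\mid W_{\mathcal P\setminus\mathcal U_l})=|B_0|+r(\mathcal U_l\setminus\mathcal P_l).$$
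This is (5) for $B_0$. Each packet adds at most one to $r$, so (5) also holds for every subset of $B_0$. ∎

## Appendix B: Proof of Lemma 2

We first prove the scaling statement that we need, by the compactness method of [13].

**Lemma 3 (Scaling).** *Let $V_a$, $a\in\mathcal A$, be subspaces of $\mathbb C^n$, with $n\ge1$. Let $\lambda>0$, and suppose that every subspace $X\subseteq\mathbb C^n$ satisfies*
$$\sum_a\big(\dim V_a-\dim(V_a\cap X)\big)\ge\lambda(n-\dim X).\tag{6}$$
*For each $\lambda'\in(0,\lambda)$ there are an invertible matrix $\Gamma$ and Hermitian matrices $E_a$ with range $\Gamma V_a$ such that $\sum_aE_a=I$ and $0\preceq E_a\preceq I/\lambda'$.*

*Proof:* Let the columns of $C_a$ be a basis of $V_a$, omitting zero subspaces. For $S\succeq I$, put $\Phi(S)=\sum_a\ln\det(C_a^*SC_a)$. We claim that
$$\Phi(S)\ge\lambda\ln\det S-c_0\tag{7}$$
for a constant $c_0$ independent of $S$.

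Fix a unitary matrix $O$. Choose a row basis $K_a\subseteq[n]$ of $O^*C_a$ greedily from the top. Then $|K_a\cap[i]|$ is the rank of the first $i$ rows. Applying (6) to the orthogonal complement of the first $i$ columns of $O$ gives $\sum_a|K_a\cap[i]|\ge\lambda i$. For $\mu_1\ge\dots\ge\mu_n\ge\mu_{n+1}=1$, summation by parts yields
$$\sum_a\sum_{i\in K_a}\ln\mu_i=\sum_{i=1}^n\ln\frac{\mu_i}{\mu_{i+1}}\sum_a|K_a\cap[i]|\ge\lambda\sum_{i=1}^n\ln\mu_i.$$
If $S=O'\operatorname{diag}(\mu)O'^*$ with $O'$ unitary, the Cauchy–Binet formula gives
$$\det(C_a^*SC_a)\ge\big|\det(O'^*C_a)_{K_a}\big|^2\prod_{i\in K_a}\mu_i.$$
These minors are bounded away from zero for $O'$ in a neighborhood of $O$. Finitely many such neighborhoods cover the unitary group, which proves (7).

By (7), the function $\Phi(S)-\lambda'\ln\det S$ attains its minimum on $\{S\succeq I\}$. Let $S$ be a minimizer, and let $P_a$ be the orthogonal projection onto $S^{1/2}V_a$. For any vector $x$, the matrices $S^{1/2}(I+txx^*)S^{1/2}$ with $t\ge0$ are feasible. Differentiating at $t=0$ gives $\sum_ax^*P_ax\ge\lambda'\|x\|^2$. Hence $T=\sum_aP_a\succeq\lambda'I$. Take $E_a=T^{-1/2}P_aT^{-1/2}$ and $\Gamma=T^{-1/2}S^{1/2}$. ∎

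We now prove Lemma 2. Let $m=R(\mathbf Z)Fb$, and let $V_a^0\subseteq\mathbb C^m$ be the column space of $G_a$. If $Y=0$ and all packets stored by user $l$ vanish, then file $l$ must vanish. Consequently $\dim V_a^0=b$ for $a\in\mathcal A$, and for each $l$ the sum
$$\Big(\bigoplus_{a\in\mathcal A\cap\mathcal P_l}V_a^0\Big)\oplus\Big(\sum_{a\in\mathcal A:\ l\notin\mathcal T_a}V_a^0\Big)\tag{8}$$
is direct as indicated.

Fix $0<\lambda'<\lambda<\gamma$. Choose a subspace $X_0\subseteq\mathbb C^m$ that maximizes $\sum_{a\in\mathcal A}\dim(V_a^0\cap X_0)-\lambda\dim X_0$. Put
$$n=\dim X_0,\qquad V_a=V_a^0\cap X_0,\qquad n_l=\sum_{a\in\mathcal A\cap\mathcal P_l}\dim V_a.$$
The whole space has value $(\gamma-\lambda)m>0$. Thus $n\ge1$ and
$$\sum_ln_l\ge\lambda n+(\gamma-\lambda)m\ge\gamma n.\tag{9}$$
Maximality gives (6) inside $X_0$. Let $E_a$ be given by Lemma 3, and put $\theta=1/\lambda'$. The numbers $\beta_{aa'}=\operatorname{tr}(E_aE_{a'})$ satisfy
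$$\beta_{aa'}\ge0,\qquad\sum_{a,a'}\beta_{aa'}=n,\qquad\sum_a\beta_{aa}\le\theta n.\tag{10}$$
Let $Q_l=\sum_{a:\,l\in\mathcal T_a}E_a$. By (8), $I-Q_l$ has rank at most $n-n_l$. So $Q_l$ has eigenvalue 1 with multiplicity at least $n_l$.

### Proof of Statement (i)

We have $Q_l-pI=\sum_a\xi_l(a)E_a$. By (9) and (10),
$$(1-p)^2\gamma n\le\sum_l\operatorname{tr}\big[(Q_l-pI)^2\big]=\sum_{a,a'}\beta_{aa'}\sum_l\xi_l(a)\xi_l(a')\le(\Delta+\theta L)n.$$
Letting $\lambda'\to\gamma$ gives $(1-p)^2\gamma\le\Delta+L/\gamma$. This proves the claim if $\gamma\ge\sqrt L$. The claim is immediate otherwise.

### Proof of Statement (ii)

We may assume $\gamma>2$ and $\theta<1$. Consider the Hermitian block matrix $(E_a^{1/2}E_{a'}^{1/2})$, indexed by the packets $a,a'\in\mathcal A$ whose sets $\mathcal T_a,\mathcal T_{a'}$ contain $l$. It has the same nonzero eigenvalues as $Q_l$, and its diagonal blocks are at most $\theta I$. After these blocks are replaced by zero, at least $n_l$ eigenvalues are still at least $1-\theta$. Taking the squared Frobenius norm gives
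$$(1-\theta)^2n_l\le\sum_{a\ne a':\ l\in\mathcal T_a\cap\mathcal T_{a'}}\beta_{aa'}.$$
Summing over $l$ gives $(1-\theta)^2\gamma\le\Delta$. Letting $\lambda'\to\gamma$, we obtain $\gamma-2+1/\gamma\le\Delta$. ∎

## Appendix C: Proof of Theorem 1

In characteristic zero, the entries of an encoder generate a finitely generated field, which embeds in $\mathbb C$. Decodability is a rank condition and is preserved. We may therefore work over $\mathbb C$.

In each statement we declare certain pairs of distinct packets of $\mathcal P$ *bad*. Whether a pair is bad will depend only on the caches of the users who own neither packet. Let $\pi$ bound the probability that a given pair is bad, and let $\mathcal A$ be the set of needed packets that lie in no bad pair.

Whether $a$ is needed depends only on its owner, so it is independent of whether $a$ lies in a bad pair. Hence $\mathbb E|\mathcal A|\ge LF(1-p)(1-LF\pi)$. If Lemma 2 gives $|\mathcal A|\le\gamma_0R(\mathbf Z)F$ for every $\mathbf Z$, then taking expectations gives
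$$g\,(1-LF\pi)\le\gamma_0.\tag{11}$$

### Proof of Statement (i)

Put $x=\sqrt{L\ln(LF)}$, so that $x\ge\sqrt L\ge2$. Call $\{a,a'\}$ bad if the sum of $\xi_l(a)\xi_l(a')$ over the users who own neither packet exceeds $x$. The summands are independent, have nonpositive mean, and lie in an interval of length at most one. By Hoeffding's inequality we may take $\pi=e^{-2x^2/L}=(LF)^{-2}$.

The owners add at most 2 to the sum. Lemma 2(i) with $\Delta=x+2$ allows $\gamma_0=3x/(1-p)^2$. Since $1-LF\pi\ge3/4$, the claim follows from (11).

### Proof of Statement (ii)

Call a pair bad if at least $t$ users who own neither packet store both. Its probability is at most $\binom Ltp^{2t}$, so we may take $\pi=(eLp^2/t)^t$. Any other pair has $|\mathcal T_a\cap\mathcal T_{a'}|\le t+1$, and Lemma 2(ii) allows $\gamma_0=t+3$. If $g\ge t+4$, then (11) forces $LF\pi\ge1/(t+4)$, as claimed.

### Large Characteristic

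Fix $L$, $F$ and $b$. There are finitely many cache configurations on $\mathcal P$ and finitely many lengths $m\le LFb$. For each choice, the existence of a decodable linear delivery is a first-order sentence about the field. If it holds in fields of infinitely many characteristics, it holds in a field of characteristic zero by the compactness theorem, and hence in $\mathbb C$. Outside a finite set of characteristics, the least load of each configuration is therefore at least its least load over $\mathbb C$. ∎

## Appendix D: Proof of Theorem 2

We may assume $g\ge4/(1-p)$. Put $\sigma=2/g\le(1-p)/2$. Let $r$ be the rank function of the encoder $\Psi$, and let $S$ contain each packet of $\mathcal P$ with probability $\sigma$, independently of the other packets and of $\Psi$. For every $a$,
$$\mathbb E\,r(a\mid S)\le\mathbb E\,r(a\mid S\setminus\{a\})=\sigma^{-1}\mathbb E\big[\mathbf 1[a\in S]\,r(a\mid S\setminus\{a\})\big].$$
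Subadditivity and (4) now give
$$\sum_l\mathbb E\,r(\mathcal P_l\mid S)\le\sigma^{-1}\mathbb E\,r(S)\le RF/\sigma.\tag{12}$$

Let $\nu$ be the law of a random subset of $\mathcal P$ that contains each packet independently with probability $1-p$. Put
$$\kappa_l=\mathbb E\,D(P_{\mathcal U_l\mid\Psi}\,\|\,\nu)=I(\mathcal U_l;\Psi)+D(P_{\mathcal U_l}\,\|\,\nu).$$
The users are independent, so $\sum_lI(\mathcal U_l;\Psi)\le H(\Psi)\le sLF$. The last divergence is zero for the independent placement. For the fixed-size placement it is at most $L\ln(F+1)$, because a binomial variable with parameters $(F,p)$ equals its mode $pF$ with probability at least $1/(F+1)$. After the stated replacement of $s$, we have $\sum_l\kappa_l\le sLF$ in both cases.

Fix $l$. We couple $S$ and $\mathcal U_l$ one packet at a time, as in Marton's method [17]. Order $\mathcal P$, and let $\pi_a$ be the conditional probability that $a\in\mathcal U_l$, given $\Psi$ and the earlier coordinates of $\mathcal U_l$. Take uniform variables $\zeta_a\in[0,1]$, independent of each other and of $\Psi$. Put $a$ in $\mathcal U_l$ if $\zeta_a\le\pi_a$, and in $S$ if $\zeta_a\le\sigma$. Both $(\Psi,\mathcal U_l)$ and $(\Psi,S)$ have the correct laws.

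By the chain rule, $\kappa_l=\sum_a\mathbb E\,D(\pi_a\|1-p)$. Moreover, $D(\pi_a\|1-p)\ge D_p$ whenever $\pi_a<\sigma$. Therefore
$$\mathbb E|S\setminus\mathcal U_l|\le\sigma\sum_a\Pr[\pi_a<\sigma]\le\sigma\kappa_l/D_p.$$
By (5) and (3),
$$|\mathcal U_l\cap\mathcal P_l|\le r(\mathcal P_l\mid\mathcal U_l\setminus\mathcal P_l)\le r(\mathcal P_l\mid S)+|S\setminus\mathcal U_l|+|S\cap\mathcal P_l|.$$
Take expectations, sum over $l$, and use (12):
$$(1-p)LF\le\frac{RF}\sigma+\sigma LF\left(1+\frac s{D_p}\right).$$
The first term on the right equals $(1-p)LF/2$. Substituting $\sigma=2/g$ completes the proof. ∎

## Appendix E: Proof of Theorem 3

*File size.* Let $v(i)=\sum_{j\le i}\binom{8\rho}j$. This is both the size of a ball of radius $i$ and the dimension of the polynomial functions of degree at most $i$. The binary entropy of $1/4$ is below $7/8$, so $v(2\rho)\le2^{7\rho}$. A greedy choice of centers thus gives at least $2^{8\rho}/v(2\rho)\ge2^\rho\ge Nq^u$ disjoint balls of radius $\rho$. We have $u=O(L^{3/k})=O(L^\varepsilon)$ and $F=q^uv(\rho)\le q^u2^{8\rho}$. Hence $\ln F=O(L^\varepsilon+\ln N)$.

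*Independence.* Distinct packets of the library have distinct labels $z$. Given $w$ distinct points, a product of $w-1$ affine functions can be chosen to equal 1 at any prescribed one and 0 at the others. A uniform polynomial of degree at most $w-1$ therefore takes independent uniform values at these points. Given $I_l$, the events (1) for any $w$ packets are thus independent, each of probability $p_0$. The additional independent storage preserves independence and raises the probability to $p$.

*Decoding.* Assume that the sets $I_j$ are distinct, and that user $l$ lacks $W_{d_l}(y,z_0)$. Define $x_i=c_{l,i}(z_0)$ for $i\in I_l$, and $x_i=y_i$ otherwise. Since (1) fails, $y=x+\delta^l$ for some $\delta\in(\mathcal Q\setminus\{0\})^k$.

Polynomials of degree at most $\rho$ interpolate every function on a ball of radius $\rho$. Indeed, after the center is translated to the origin, the evaluation matrix of the monomials is unitriangular. Let $h$ be such a polynomial that agrees with the indicator of $z_0$ on $\mathcal B_{d_l,y}$, and put
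$$f(z)=h(z)\,\mathbf 1\big[c_{l,i}(z)=x_i\text{ for all }i\in I_l\big].$$
The indicator is a product of $k\kappa$ polynomials of degree at most $w-1$. So $\deg f\le\rho+k\kappa(w-1)$, and the user can form $Y(x,\delta,f)$ from the transmissions.

The term $j=l$ in (2) equals $W_{d_l}(y,z_0)$. For $j\ne l$, choose $i\in I_l\setminus I_j$. Whenever $f(z)\ne0$, we have $(x+\delta^j)_i=x_i=c_{l,i}(z)$, so user $l$ has stored $W_{d_j}(x+\delta^j,z)$. The user cancels all these terms and recovers its packet.

*Load.* For $i\ge\rho$ we have $\binom{8\rho}{i+1}\le7\binom{8\rho}i$, and hence $v(i+1)\le8v(i)$. The load of (2) is
$$(q-1)^k\,\frac{v(\rho+k\kappa(w-1))}{v(\rho)}\le q^k\,8^{k\kappa(w-1)}\le q^{3kw}.$$
Two of the sets $I_l$ coincide with probability at most $L^2/\binom uk\le1/L$. This event adds at most 1 to the average load, which proves (i).

The unmasked scheme has $F=q^u$ and sends $q^u(q-1)^k$ packets when the sets $I_l$ are distinct. The same decoding argument applies with $f=1$ over any field. This proves (ii). ∎

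## Appendix F: Proof of Theorem 4

Fix a realization with $R(\mathbf Z)\le R_0$. For $T\subseteq[F]$ write $\overline T=\mathcal L\times T$, and for an index $y$ write $\overline y=\mathcal L\times\{y\}$. Let $J_l$ be the set of indices that user $l$ does not store, so $|J_l|\ge(1-p)F$. Put
$$\mathcal I_l=\mathcal U_l\setminus\mathcal P_l=(\mathcal L\setminus\{l\})\times J_l.$$
Some index $y$ lies in $J_l$ for at least $(1-p)L$ users. For each of them, (5) and submodularity give $r((l,y)\mid\overline y\setminus\{(l,y)\})=1$. By (4),
$$(1-p)L\le R_0F.\tag{13}$$

Let $\eta=(1-p)/10$. The integers $k\ge1$ and $0\le u<t$ are local to this proof and are chosen in Step 5.

*Step 1: Sampling indices.* Let $l\in\mathcal L$ and $y,\tau_1,\tau_2,\ldots\in[F]$ be independent and uniform. Put $\chi(l,y)=\mathbf 1[y\in J_l]$. The *$t$-type* of user $l$ is $(\chi(l,\tau_1),\dots,\chi(l,\tau_t))$. Let $\chi_t(l,y)$ be the average of $\chi(l',y)$ over the users $l'$ with the same $t$-type as $l$.

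Thus $\chi_t$ is the conditional expectation of $\chi$ given $y$, the whole sequence $\tau$, and the $t$-type of $l$. It is a martingale in $t$. The numbers $e_t=\mathbb E\chi_t^2\in[0,1]$ are nondecreasing, and
$$\mathbb E(\chi_t-\chi_u)^2=e_t-e_u.$$

Let $T_l=\{\tau_1,\dots,\tau_t\}\cap J_l$. For fixed $l$, reveal the samples one at a time. By submodularity, the expected increments of $r(\overline{T_l})$ are nonincreasing. Their sum is at most $R_0F$, so
$$\mathbb E\big[\chi(l,y)\,r(\overline y\mid\overline{T_l})\big]\le R_0F/t.$$
The set $T_l$ depends only on $\tau$ and the $t$-type of $l$. We may therefore replace $\chi$ by $\chi_t$, which gives
$$\mathbb E\big[\mathbf 1[\chi_t(l,y)\ge\eta]\;r(\overline y\mid\overline{T_l})\big]\le\frac{R_0F}{\eta t}.\tag{14}$$

*Step 2: Cells and representatives.* Given $\tau$, put $y$ and $y'$ in the same *cell* if $\lfloor\chi_u(l,y)/\eta\rfloor=\lfloor\chi_u(l,y')/\eta\rfloor$ for every user $l$. There are at most $\Lambda_u=(1+1/\eta)^{2^u}$ cells. Call a cell *large* if it has at least $\eta F/\Lambda_u$ indices.

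From each cell draw $k$ independent uniform representatives, independently of $l$ and $y$. Let $S(y)$ be the set of representatives of the cell of $y$. The increment argument of Step 1, applied within each cell, gives
$$\mathbb E\,r\big(\overline y\mid\overline{S(y)}\big)\le R_0F/k.\tag{15}$$
Let $S_l$ be the set of all representatives $y'$ of large cells with $\chi_t(l,y')\ge\eta$. An index in a large cell is drawn at most $k\Lambda_u/(\eta F)$ times on average. By subadditivity and (14),
$$\mathbb E\,r\big(\overline{S_l}\mid\overline{T_l}\big)\le\frac{k\Lambda_uR_0F}{\eta^2t}.\tag{16}$$

*Step 3: Most needed packets are good.* Call $(l,y)$ *good* if $y\in J_l$ and $S(y)\subseteq S_l$. If $y\in J_l$ and $(l,y)$ is not good, one of the following events occurs.

1. The cell of $y$ is not large. This has probability at most $\eta$.
2. We have $\chi(l,y)=1$ and $\chi_u(l,y)<3\eta$. This has probability $\mathbb E[\chi_u\mathbf 1[\chi_u<3\eta]]\le3\eta$.
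3. Some $y'\in S(y)$ has $\chi_u(l,y')\ge2\eta$ and $\chi_t(l,y')<\eta$. Given $\tau$ and $l$, each of the $k$ representatives of the cell of $y$ is uniform on $[F]$. By Markov's inequality, this event has probability at most $k(e_t-e_u)/\eta^2$.

Therefore
$$\Pr[\text{good}]\ge1-p-4\eta-k(e_t-e_u)/\eta^2.\tag{17}$$

*Step 4: Counting good packets by rank.* Let $B_l$ be the set of good packets owned by $l$. By (5),
$$|B_l|=r(B_l\mid\mathcal I_l)\le r\big(\overline{S_l}\mid\mathcal I_l\big)+r\big(B_l\mid\mathcal I_l\cup\overline{S_l}\big).$$
Since $|\overline{T_l}\setminus\mathcal I_l|\le t$, inequality (3) bounds the first term on the right by $t+r(\overline{S_l}\mid\overline{T_l})$.

For good $(l,y)$, the set $\mathcal I_l\cup\overline{S_l}$ contains both $\overline y\setminus\{(l,y)\}$ and $\overline{S(y)}$. The second term is thus at most
$$\sum_{y:\,(l,y)\text{ good}}r\Big((l,y)\ \Big|\ \big(\overline y\setminus\{(l,y)\}\big)\cup\overline{S(y)}\Big).$$
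For fixed $y$, the sum of these terms over $l$ is at most $r(\overline y\mid\overline{S(y)})$, by (4). Sum over $l$, take expectations, and divide by $LF$. Using (15) and (16), we obtain
$$\Pr[\text{good}]\le\frac tF+\frac{k\Lambda_uR_0}{\eta^2t}+\frac{R_0F}{Lk}.\tag{18}$$

*Step 5: Choice of parameters.* Put $k=\lceil R_0F/(\eta L)\rceil$ and $h=\lceil k/\eta^3\rceil$. Define the increasing sequence
$$t_0=0,\qquad t_{i+1}=\lceil k\Lambda_{t_i}R_0/\eta^3\rceil.$$
For some $i<h$ we have $e_{t_{i+1}}-e_{t_i}\le1/h\le\eta^3/k$. Take $u=t_i$ and $t=t_{i+1}$. Then (17) and (18) give $5\eta\le t/F+2\eta$, so $F\le t_h/(3\eta)$. By (13), $L=O(t_h)$, where all constants depend only on $p$ and $R_0$.

We have $k\le t_1=O(k)$, and $t_{i+1}\le2^{2^{O(t_i)}}$ for $i\ge1$. Each step of the recursion therefore increases $\log^*$ by at most a constant, and
$$\log^*L=O(h+\log^*k)=O(k).$$
Finally, (13) gives $k=O(F/L)$. Hence $F=\Omega(L\log^*L)$. ∎
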